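# Reinforcement Learning under Partial Observation: Which Temporal Specifications Admit Asymptotic Optimality, and at What Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

When the state of a finite Markov decision process is observed, every ω-regular specification can be learned in the limit. We determine what remains of this guarantee when the state is hidden. On unknown finite partially observable MDPs, with no structural assumptions, an ω-regular specification can be learned in the limit if and only if it is a *persistence* (co-Büchi) property. We also classify the speed of convergence, and find exactly four regimes. Finitary properties are learned exponentially fast. All other safety properties are learned at the optimal rate $T^{-1/2\pm o(1)}$. All other persistence properties, including reachability, are learned in the limit, but every learner is arbitrarily slow. Every remaining property has instances of value 1 on which a given learner almost surely outputs only policies of value 0. One parameter-free algorithm attains the second and third regimes, and it converges to the best finite-memory value for every ω-regular specification.

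## 1 Introduction

Reinforcement learning (RL) from temporal specifications seeks a policy that maximizes the probability that an unknown system satisfies a formula of Linear Temporal Logic (LTL) or, more generally, an ω-regular property. Two kinds of guarantee are studied. A PAC guarantee promises near-optimality after a known number of samples. An asymptotic guarantee promises that the values of the learned policies converge to the optimum.

For fully observed Markov decision processes (MDPs), it is known when each guarantee is possible. Without prior knowledge, PAC learning is possible only for properties decided within a fixed number of steps (Yang et al., 2022; see also Alur et al., 2022). Asymptotic guarantees hold for all ω-regular properties (Le et al., 2024). Palasamudram et al. (2026) sharpened this for reachability: by guessing the least transition probability $p_{\min}$ in stages, their learner eventually outputs only optimal policies. They treat reachability as the primitive to which all other specifications reduce, and they ask what governs the dynamics of convergence.

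These results require the agent to see a Markov state. An agent with imperfect sensors faces a partially observable MDP (POMDP) instead. In that model, approximating the reachability value is undecidable even when the model is known (Madani et al., 2003), and sample-efficient methods assume that observations reveal enough about the state. Neither fact rules out learning in the limit. This leaves two basic questions: *Which specifications admit asymptotic guarantees when the state is hidden? For those that do, how fast can a learner converge?*

We answer both questions for all ω-regular specifications (Theorem 2.2). The answer follows the safety–progress hierarchy of Manna and Pnueli (1990). In the table, $T$ counts simulator interactions, and constants may depend on the POMDP.

| Specification | Example | Best possible decay of the error |
|---|---|---|
| finitary | $a\wedge\bigcirc a$ | exponential |
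| safety, not finitary | $\Box a$ | $T^{-1/2\pm o(1)}$ |
| persistence, not safety | $\Diamond a$, $\Diamond\Box a$ | to zero, but arbitrarily slowly |
| not persistence | $\Box\Diamond a$ | none: the error can equal 1 forever |

The upper bounds use no knowledge of the number of states or of $p_{\min}$, and no observability or mixing condition (Section 3). The lower bounds hold even if the hidden transition graph and a lower bound on $p_{\min}$ are known (Section 4).

Three features of the fully observed theory therefore fail under partial observation. Reachability is no longer a universal primitive, because it is learnable and Büchi objectives are not. Knowing $p_{\min}$ no longer yields a PAC guarantee for reachability. And eventual exact optimality is achievable only for finitary properties.

**Related work.** For MDPs, Ashok et al. (2019) give PAC guarantees when $p_{\min}$ is known, and Chang and Bansal (2026) give a model-free asymptotic learner for MDPs without non-terminal end components. The closest earlier classification is the PAC dichotomy of Yang et al. (2022). Our Lemma 4.3 adapts their way of embedding an example into an arbitrary specification. Our stages with summable failure probabilities follow Palasamudram et al. (2026). Rates with instance-dependent constants are the *universal rates* of Bousquet et al. (2021), who classified them for supervised learning.

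For POMDPs, Even-Dar et al. (2005) obtain asymptotic guarantees for average reward under a connectivity assumption. Liu et al. (2022) obtain finite-horizon guarantees under a revealing assumption. Wang et al. (2021) study RL with temporal constraints on beliefs. We know of no earlier characterization of the specifications that are learnable in the limit in POMDPs. Our estimator is the observable-operator representation (Jaeger, 2000; Littman et al., 2001), and its error analysis uses the telescoping argument of Hsu et al. (2012).

For known POMDPs, Chatterjee et al. (2022) prove that finite memory suffices to approximate long-run average values, which covers safety. We need an exponential rate for safety, and we derive it from the standard subset construction (Chatterjee et al., 2010). Baier et al. (2012) show that probabilistic Büchi automata may accept only aperiodic words and are sensitive to exact probabilities. Our impossibility proof needs more, namely a continuum of such automata with pairwise disjoint nonempty languages. Races between rare events and consistency tests on repeated inputs go back to Freivalds (1981) and are also used by Gimbert and Oualhadj (2010). Topological obstructions to inference in the limit appear in Dembo and Peres (1994).

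## 2 Preliminaries

**Partially observable MDPs.** A POMDP $\mathcal M=(S,A,O,\Sigma,\mu,P)$ has finite sets of states, actions, observations and labels. The initial state $s_0$ is drawn from $\mu$. At step $t\ge1$, an action $a_t$ is chosen and $(s_t,o_t,\ell_t)$ is drawn from the distribution $P(s_{t-1},a_t)$ on $S\times O\times\Sigma$. We write $Z=O\times\Sigma$, and $p_{\min}$ for the least positive entry of $\mu$ and $P$. The POMDP has *visible labels* if $O=\Sigma$ and always $o_t=\ell_t$.

*Policies.* A deterministic policy is a map $\pi:O^*\to A$. Its residual after $h\in O^*$ is $\pi_h(h')=\pi(hh')$. A general policy is a probability distribution over deterministic ones. By Kuhn's theorem, this includes policies that randomize at each step.

A *controller* is a deterministic policy computed by a finite Moore machine that reads observations. A *$(t,m)$-policy* is a deterministic policy $\pi$ such that, for each $h\in O^t$, the residual $\pi_h$ is a controller with at most $m$ states. There are finitely many $(t,m)$-policies. Each is a controller, and each is also a $(t',m')$-policy for all $t'\ge t$ and $m'\ge m$.

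**Formal specifications.** A specification is an ω-regular language $\mathcal L\subseteq\Sigma^\omega$. It is given by a deterministic parity automaton with state set $Q$, which accepts if the largest priority seen infinitely often is even. We set
$$J(\pi)=\Pr{}^{\pi}[\ell_1\ell_2\cdots\in\mathcal L],\qquad J^*=\sup_\pi J(\pi),\qquad \mathrm{gap}(\pi)=J^*-J(\pi).$$
The supremum of $J$ over controllers is denoted by $J^{\mathrm{fin}}$.

The language $\mathcal L$ is:

- *finitary* if membership depends only on a prefix of fixed length;
- a *safety* property if every word outside $\mathcal L$ has a prefix with no extension in $\mathcal L$;
- a *persistence* property if it is recognized by a deterministic co-Büchi automaton, which accepts when rejecting states occur only finitely often.

Each class is contained in the next. Reachability is a persistence property but not a safety property.

**Reinforcement learning.** A learner knows $A$, $O$, $\Sigma$ and $\mathcal L$. In each interaction, it either resets the simulator to a fresh draw from $\mu$, or plays an action and receives the output $(o,\ell)$. After $T$ interactions it announces a policy $\pi_T$. Its choices are measurable functions of a random seed and of the responses so far. Our lower bounds place no computational restriction on it. Its error is
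$$e_T(\mathcal M)=\mathbb E[\mathrm{gap}(\pi_T)].$$

**Definition 2.1.** A learner is *asymptotically optimal* for $\mathcal L$ if, on every POMDP, $\mathrm{gap}(\pi_T)\to0$ almost surely. It is *eventually optimal* if, on every POMDP, almost surely $\mathrm{gap}(\pi_T)=0$ for all large $T$.

Throughout, $C$ and $c$ denote positive constants that may depend on $\mathcal M$ and $\mathcal L$.

**Theorem 2.2 (Classification).** *Let $\mathcal L$ be ω-regular, with $\emptyset\ne\mathcal L\ne\Sigma^\omega$.*

1. *Suppose $\mathcal L$ is finitary. Some learner has $e_T\le Ce^{-cT}$ on every POMDP. Every learner has $e_T\ge 2^{-T}/6$ infinitely often on some POMDP.*
2. *Suppose $\mathcal L$ is a safety property but is not finitary. Some learner has $e_T\le C(\log T)^3/\sqrt T$ for $T\ge2$ on every POMDP. For each $\varepsilon>0$, every learner has $e_T\ge T^{-1/2-\varepsilon}$ infinitely often on some POMDP.*
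3. *Suppose $\mathcal L$ is a persistence property but not a safety property. Some learner is asymptotically optimal. For each positive function $R(T)\to0$, every learner has $e_T>R(T)$ infinitely often on some POMDP.*
4. *Suppose $\mathcal L$ is not a persistence property. There are POMDPs $\mathcal M_\theta$, $\theta\in[1/4,3/4]$, all with $J^*=1$, with the following property. For every learner and all but countably many $\theta$, almost surely $J(\pi_T)=0$ for every $T$.*

*An asymptotically optimal learner exists if and only if $\mathcal L$ is a persistence property. An eventually optimal learner exists if and only if $\mathcal L$ is finitary. Each lower bound uses a family of POMDPs with visible labels, a common transition graph and a common positive lower bound on $p_{\min}$.*

## 3 Asymptotic Convergence

This section gives one algorithm for all ω-regular specifications. It yields the upper bounds in parts 2 and 3 of Theorem 2.2.

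### 3.1 Overview and Intuition

The hidden state cannot in general be identified, so the algorithm models only the input–output behavior. It runs in stages, and its guarantee rests on three facts.

1. The behavior of a finite POMDP has finite linear rank. Short experiments eventually reveal the rank, and they then predict long runs under all policies at once.
2. Once a policy has switched to a small controller, a finite window of the run determines acceptance with high probability. Together with the first fact, this lets each stage compete with a growing class of policies (Theorem 3.1).
3. For safety, switching to a controller of fixed size at time $t$ need only cost an amount exponentially small in $t$ (Lemma 3.2). Every persistence property is an increasing union of safety properties.

### 3.2 Core Algorithmic Concepts

Stage $k$ uses the parameters
$$H=k^2,\qquad m=\lceil\sqrt{\ln(k+1)}\rceil,\qquad d=2m+1 .$$
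Here $m\to\infty$, but so slowly that $(Cm)^{Cm}=k^{o(1)}$ for every constant $C$.

**Trace probability estimation.** Let $\Gamma=A\times Z$, and let $\Lambda$ be the empty word. For a *trace* $w\in\Gamma^*$, let $f(w)$ be the probability of receiving the outputs of $w$ when its actions are played after a reset.

Stage $k$ plays every sequence in $A^d$ exactly $2^k$ times, each time after a reset. For $|w|\le d$, pad the actions of $w$ to length $d$ with a fixed action. Let $\hat f(w)$ be the fraction of the corresponding $2^k$ runs that begin with $w$.

**Basis selection.** A *basis* of size $r\ge1$ is a pair of lists $(u_1,\dots,u_r)$ and $(v_1,\dots,v_r)$ of traces. Fix an enumeration of all bases. Each basis has the matrices
$$F=(f(u_iv_j))_{ij},\qquad F_\gamma=(f(u_i\gamma v_j))_{ij}\quad(\gamma\in\Gamma).$$
Hats denote the same matrices with $\hat f$ in place of $f$.

A basis *passes* in stage $k$ if its size and the lengths of its traces are at most $m$, and $|\det\hat F|\ge2^{-k/4}$. The basis $(\Lambda),(\Lambda)$ always passes. The algorithm selects the first passing basis among those of largest size. For a trace $w=w_1\cdots w_t$ of any length, it predicts
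$$g(w)=\hat x\,\hat B_{w_1}\cdots\hat B_{w_t}\,\hat\beta,$$
where $\hat x=(\hat f(v_j))_j$ is a row vector, $\hat B_\gamma=\hat F^{-1}\hat F_\gamma$, and $\hat\beta=\hat F^{-1}(\hat f(u_i))_i$.

**Policy extraction.** For a deterministic policy $\pi$, let $\mathrm{Tr}_t(\pi)$ be the set of traces of length $t$ whose actions agree with $\pi$. For $w\in\Gamma^{3H}$, run the parity automaton on the labels of $w$. Put $\chi(w)=1$ if the largest priority at times $2H+1,\dots,3H$ is even, and $\chi(w)=0$ otherwise. The score of $\pi$ is
$$\hat J(\pi)=\sum_{w\in \mathrm{Tr}_{3H}(\pi)}\chi(w)\,g(w).$$
Let $\Pi_k$ be the set of $(H,m)$-policies.

### 3.3 Main Algorithm

> **Algorithm 1.** For $k=1,2,\dots$:
>
> 1. Play every sequence in $A^d$ exactly $2^k$ times, and compute $\hat f$.
> 2. Select a basis and form the predictor $g$.
> 3. Let $\pi^{(k)}$ maximize $\hat J$ over $\Pi_k$.
>
> At all times, announce the policy of the last completed stage. Before the first stage ends, announce any controller.

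Each stage is a finite computation with rational numbers.

**Theorem 3.1.** *Fix any POMDP and any ω-regular specification. For all sufficiently large $k$, with probability at least $1-2^{-k}$,*
$$J(\pi^{(k)})\ \ge\ \max_{\pi\in\Pi_k}J(\pi)-Ck^{5/2}2^{-k/2}.$$

*Proof sketch.* All estimates are accurate to within $\eta=\sqrt k\,2^{-k/2}$, which is far below the determinant threshold. Hence the selected basis is eventually a fixed basis of full rank. The true operators are uniformly bounded when summed over the traces of any policy, so the prediction error is $O(H\eta)$. The window test has a much smaller error. The complete proof is in Appendix A. ∎

Next we bound the loss caused by restricting attention to $\Pi_k$.

**Lemma 3.2.** *For every POMDP and every safety specification, there are $m_0$, $C$ and $\rho<1$ such that, for every $t$, some $(t,m_0)$-policy has gap at most $C\rho^t$.*

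*Proof.* We may assume that $\mathcal L\neq\emptyset$. Call an automaton state *dead* if it accepts no word. Let $\tau$ be the first time at which the automaton is in a dead state. Since $\mathcal L$ is a safety property, $J(\pi)=\Pr^\pi[\tau=\infty]$. Let $Y$ be the set of pairs $(s,q)\in S\times Q$ with $q$ not dead.

Call $B\subseteq Y$ *safe* if a single deterministic policy ensures $\tau=\infty$ almost surely from every $y\in B$. For each safe $B$, fix the first action of such a policy. This action never leads from $B$ to a dead state. For each observation, the set of possible successors is again safe, as the residual policy shows. The safe sets are thus the memory states of a controller $\sigma_B$ that starts in $B$ and never dies from any $y\in B$. Put $m_0=2^{|Y|}$.

Suppose $B$ is not safe. For each $n$, consider the deterministic policies that almost surely survive $n$ steps from every $y\in B$. These sets are closed in the compact space $A^{O^*}$, decrease with $n$, and have empty intersection. So one of them is empty. Choose $K\ge1$ such that the set for $n=K$ is empty for every unsafe $B$.

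The function $J=\inf_n\Pr[\tau>n]$ is upper semicontinuous on $A^{O^*}$, so there is an optimal deterministic policy $\pi^*$. For $h\in O^t$, let $B_h$ be the set of $y\in Y$ from which $\pi^*_h$ almost surely survives $K$ steps. By the choice of $K$, the set $B_h$ is safe. From any $y\in Y\setminus B_h$, the policy $\pi^*_h$ dies within $K$ steps with probability at least $p:=p_{\min}^K$.

Under $\pi^*$, let $h_t$ be the first $t$ observations and let $y_t$ be the pair of states at time $t$. Define
$$b_t=\Pr[\tau>t,\ y_t\notin B_{h_t}],\qquad D_t=\Pr[t<\tau<\infty].$$
The previous paragraph gives
$$p\,b_t\le D_t-D_{t+K}.\tag{1}$$
Let $\pi^t$ follow $\pi^*$ for $t$ steps and then switch to $\sigma_{B_{h_t}}$. This is a $(t,m_0)$-policy, and
$$J^*\ \ge\ J(\pi^t)\ \ge\ \Pr[\tau>t]-b_t\ =\ J^*+D_t-b_t .\tag{2}$$
Thus $D_t\le b_t$, and (1) gives $D_{t+K}\le(1-p)D_t$. By (2) and (1),
$$\mathrm{gap}(\pi^t)\le b_t\le D_t/p\le(1-p)^{\lfloor t/K\rfloor}/p.\qquad∎$$

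**Theorem 3.3.** *On every POMDP, Algorithm 1 has the following guarantees.*

- *(a) For every ω-regular specification, $J(\pi_T)\to J^{\mathrm{fin}}$ almost surely.*
- *(b) For every persistence specification, $J(\pi_T)\to J^*$ almost surely.*
- *(c) For every safety specification, $e_T\le C(\log T)^3/\sqrt T$ for all $T\ge2$.*

*Proof.* (a) By the Borel–Cantelli lemma, almost surely the inequality of Theorem 3.1 holds for all large $k$. Every controller belongs to $\Pi_k$ for all large $k$, and every output is a controller.

(b) We show that $J^{\mathrm{fin}}=J^*$. Take a deterministic co-Büchi automaton for $\mathcal L$. Let $\mathcal L_n$ be the set of words whose run visits no rejecting state after time $n$. The languages $\mathcal L_n$ are ω-regular safety properties, and they increase to $\mathcal L$.

Given $\varepsilon>0$, choose $\pi$ with $J(\pi)>J^*-\varepsilon$. For some $n$, the policy $\pi$ satisfies $\mathcal L_n$ with probability greater than $J^*-\varepsilon$. By Lemma 3.2 applied to $\mathcal L_n$, so does some controller. Since $\mathcal L_n\subseteq\mathcal L$, we get $J^{\mathrm{fin}}>J^*-\varepsilon$.

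(c) Stage $k$ uses $(d+1)|A|^d2^k=2^kk^{o(1)}$ interactions. So if $T$ is large and $k$ is the last completed stage, then $2^k\le T\le k2^k$. Theorem 3.1 and Lemma 3.2 give
$$e_T\le2^{-k}+C\rho^{k^2}+Ck^{5/2}2^{-k/2}=O\big(k^3/\sqrt T\big).$$
Finally, $k\le\log_2T$, and small values of $T$ are absorbed in the constant. ∎

## 4 Lower Bounds on Convergence

### 4.1 Blind Games and Two General Lemmas

The first lemma says that finite data cannot select among uncountably many incompatible policies.

**Lemma 4.1.** *Let $(\mathcal M_\theta)$ be POMDPs with common $A$, $O$ and $\Sigma$. Let $\varphi_\theta\ge0$ be measurable functions of a policy such that $\sum_\theta\varphi_\theta(\pi)\le1$ for every $\pi$. Then, for every learner and all but countably many $\theta$, almost surely on $\mathcal M_\theta$ we have $\varphi_\theta(\pi_T)=0$ for all $T$.*

*Proof.* Write $\pi_T=\Psi_T(\xi,z)$, where $\xi$ is the seed and $z\in(Z\cup\{\text{reset}\})^T$ lists the responses. Then $\varphi_\theta(\pi_T)\le\sum_{z'}\varphi_\theta(\Psi_T(\xi,z'))$, where $z'$ ranges over all such lists. The law of $\xi$ does not depend on $\theta$. Hence, for every finite set $\Theta$,
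$$\sum_{\theta\in\Theta}\mathbb E_\theta[\varphi_\theta(\pi_T)]\le(|Z|+1)^T .$$
For each $T$, only countably many of these expectations can therefore be positive. Take the union over $T$. ∎

The second lemma is Le Cam's two-point bound. Let $d_T(\mathcal M,\mathcal M')$ be the total variation distance between the laws of the seed and the first $T$ responses on the two POMDPs.

**Lemma 4.2.** *If $\mathrm{gap}_{\mathcal M}(\pi)+\mathrm{gap}_{\mathcal M'}(\pi)\ge\kappa$ for all deterministic $\pi$, then*
$$e_T(\mathcal M)+e_T(\mathcal M')\ge\kappa\,\big(1-d_T(\mathcal M,\mathcal M')\big).$$

*Proof.* The hypothesis extends to all policies by averaging. Integrate it against the minimum of the two laws, which has mass $1-d_T$. ∎

A *blind game* is a finite MDP with two absorbing states, *win* and *lose*, and an initial distribution on its other states. A strategy is an infinite action word $\alpha$. We write $\mathrm{val}(\alpha)$ for its probability of reaching *win*, and $\mathrm{gap}(\alpha)=\sup\mathrm{val}-\mathrm{val}(\alpha)$. The game is *stopping* if it is absorbed almost surely under every $\alpha$.

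**Lemma 4.3.** *Let $\mathcal G$ be a blind game. Assume that either (a) $\mathcal L$ is not a safety property, or (b) $\mathcal L$ is not finitary and $\mathcal G$ is stopping. Then there is a POMDP with visible labels, and a surjection $\pi\mapsto\alpha(\pi)$ from deterministic policies to action words, such that $J(\pi)=\mathrm{val}(\alpha(\pi))$. The POMDP is the product of $\mathcal G$ with a deterministic finite machine. This machine and the surjection do not depend on the probabilities of $\mathcal G$.*

*Proof.* The topological closure $\overline{\mathcal L}$ consists of the words all of whose prefixes extend to words in $\mathcal L$. It is ω-regular. In case (a), the language $\overline{\mathcal L}\setminus\mathcal L$ is nonempty. In case (b), the language $\overline{\mathcal L}\cap\overline{\Sigma^\omega\setminus\mathcal L}$ is nonempty, because clopen sets are finitary by compactness. Choose an ultimately periodic word $x$ in the relevant ω-regular language.

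The POMDP runs $\mathcal G$, emits $x$ letter by letter, and tracks the state of the parity automaton. After *win*, it switches to an ultimately periodic word accepted from the current automaton state. After *lose*, it continues with $x$ in case (a), and switches to an ultimately periodic rejected word in case (b). These words exist by the choice of $x$.

Put $\alpha(\pi)_t=\pi(x_1\cdots x_{t-1})$. The policy plays $\alpha(\pi)$ until absorption. Almost surely, the emitted word is in $\mathcal L$ exactly when the game is won. ∎

From now on, let $I=[1/4,3/4]$.

### 4.2 Beyond Persistence: No Convergence

**Theorem 4.4.** *Part 4 of Theorem 2.2 holds, with $p_{\min}\ge1/4$. For $\Box\Diamond a$, seven states and three actions suffice.*

*Proof.* **The system.** The states are *dead*, which is absorbing, and the pairs $(h,b)\in\{0,1,2\}\times\{0,1\}$. The initial state is $(0,0)$. The actions are as follows.

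- *toss*: with probability $\theta$ nothing changes. Otherwise $h$ becomes $\min(h+1,2)$.
- *test*: if $h=0$, go to *dead*. If $h=1$, go to $(0,1)$. If $h=2$, go to $(0,b)$.
- *claim*: if $b=1$, record a *success* and go to $(0,0)$. Otherwise go to *dead*.

Let $V_\theta(\alpha)$ be the probability of infinitely many successes under the action word $\alpha$. It is zero unless $\alpha$ contains infinitely many claims. In that case the claims cut $\alpha$ into rounds, and $V_\theta(\alpha)=\prod_i g_i(\theta)$, where $g_i(\theta)$ is the success probability of round $i$ from $(0,0)$.

Consider a round with $N$ tests, where the $j$-th test is immediately preceded by a maximal block of $n_j\ge0$ tosses. Call the outcome of probability $1-\theta$ a *tail*. The round succeeds exactly when every block contains a tail and some block contains exactly one tail.

**The value is 1.** Take $N=\lceil\theta^{-n}/\sqrt n\rceil$ blocks of length $n$. This round fails with probability at most
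$$N\theta^n+\big(1-n\theta^{n-1}(1-\theta)\big)^N\le n^{-1/2}+\theta^n+e^{-\sqrt n(1-\theta)/\theta}.$$
The bound tends to zero as $n\to\infty$. Concatenating rounds whose failure probabilities have an arbitrarily small sum gives $\sup_\alpha V_\theta(\alpha)=1$.

**No word serves two parameters.** For an arbitrary round, put $\psi(\theta)=\sum_j\theta^{n_j}$. Its success probability $g$ satisfies
$$g(\theta)\le\prod_j(1-\theta^{n_j})\le e^{-\psi(\theta)},\qquad g(\theta)\le\sum_jn_j\theta^{n_j-1}(1-\theta)\le\psi'(\theta).$$
Let $\theta,\theta+\delta\in I$ with $\delta>0$. Since $\psi$ is convex and nonnegative,
$$\psi(\theta+\delta)\ge\delta\psi'(\theta)\ge\delta g(\theta).$$
The function $x\mapsto xe^{-\delta x}$ increases on $[0,1]$, so
$$g(\theta)\,g(\theta+\delta)\le g(\theta)\,e^{-\delta g(\theta)}\le e^{-\delta}.$$
Multiplying over infinitely many rounds gives $V_\theta(\alpha)V_{\theta+\delta}(\alpha)=0$. Each word therefore has positive value for at most one parameter, and $\sum_\theta V_\theta(\alpha)\le1$.

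**Embedding into $\mathcal L$.** A *loop* of a deterministic automaton is the set of states of a reachable nonempty closed walk. Landweber's theorem (1969) states that the language of a deterministic Muller automaton is recognized by a deterministic Büchi automaton if and only if every loop containing an accepting loop is accepting. Apply this to the complement of $\mathcal L$. It shows that the parity automaton of $\mathcal L$ has a rejecting loop $C_0$ contained in an accepting loop $C_1$.

Choose $q\in C_0$ and a word $u$ leading to $q$. For $i=0,1$, choose a nonempty word $w_i$ that labels a closed walk at $q$ visiting exactly $C_i$. By passing to powers, assume that $|w_0|=|w_1|$. Then $uw_{i_1}w_{i_2}\cdots$ lies in $\mathcal L$ if and only if $i_j=1$ infinitely often.

The POMDP $\mathcal M_\theta$ has visible labels and first emits $u$. It then simulates each step of the system by $|w_0|$ steps, of which only the first uses its action. During these steps it emits $w_1$ if there was a success, and $w_0$ otherwise.

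As long as the system is not dead, a success occurs exactly when *claim* is played. So until death, a deterministic policy $\pi$ plays a fixed action word $\alpha(\pi)$ that does not depend on $\theta$. Hence $J_\theta(\pi)=V_\theta(\alpha(\pi))$. Every action word arises in this way, so $J^*_\theta=1$. Moreover, $\sum_\theta J_\theta(\pi)\le1$ for deterministic policies, and by averaging for all policies. Apply Lemma 4.1 with $\varphi_\theta=J_\theta$. For $\Box\Diamond a$, take $u$ empty and $w_0,w_1$ to be single letters. ∎

**Remark 4.5 (No reduction to reachability).** Suppose that a construction turned the simulator of any finite POMDP with a Büchi objective into the simulator of a finite POMDP with a reachability objective. Suppose also that it mapped policies back, without using the unknown probabilities, in a way that preserves convergence to the optimal value. Composing it with Algorithm 1 would contradict Theorem 4.4. So no such construction exists.

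### 4.3 Beyond Safety: Arbitrarily Slow Convergence

The main step is to construct a game whose near-optimal strategies change abruptly at a dense set of parameters.

**Lemma 4.6.** *There are blind games $\mathcal G_\theta$, $\theta\in I$, with a common transition graph and with probabilities polynomial in $\theta$, that have the following property. For each dyadic rational $q$ in the interior of $I$, there is $\kappa_q>0$ such that*
$$\mathrm{gap}_\theta(\alpha)+\mathrm{gap}_{\theta'}(\alpha)\ge\kappa_q$$
*for all action words $\alpha$ and all $\theta<q<\theta'$ in $I$.*

*Proof sketch.* The player names a binary fraction that should exceed $\theta$, and pays a price that jumps at every dyadic rational. Repeating the fraction many times allows the game to check the comparison with $\theta$ to any precision. A penalty on consecutive copies makes it unprofitable to change the fraction along the way. A fraction below $q$ fails the comparison with $\theta'$, while a fraction of at least $q$ overpays for $\theta$. The complete proof is in Appendix B. ∎

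**Theorem 4.7.** *Suppose $\mathcal L$ is not a safety property. There are POMDPs $\mathcal M_\theta$, $\theta\in I$, with the following property. For every learner and every positive function $R(T)\to0$, the set of $\theta$ with $e_T(\mathcal M_\theta)>R(T)$ infinitely often is comeagre, and hence nonempty.*

*Proof.* Apply Lemma 4.3(a) to the games of Lemma 4.6. Let
$$\Theta_n=\{\theta\in I: e_T(\mathcal M_\theta)\le R(T)\text{ for all }T\ge n\}.$$
By Baire's theorem, it suffices to show that each $\Theta_n$ is nowhere dense.

Suppose $\Theta_n$ is dense in an open interval. Choose a dyadic $q$ in that interval, and then $T\ge n$ with $R(T)<\kappa_q/4$. Couple two simulators step by step. Since their probabilities are continuous in the parameter, $d_T(\mathcal M_\theta,\mathcal M_{\theta'})\le1/2$ whenever $\theta$ and $\theta'$ are close enough to $q$. Choose such $\theta<q<\theta'$ in $\Theta_n$. Lemma 4.2 gives $2R(T)\ge\kappa_q/2$, which is a contradiction. ∎

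**Remark 4.8 (Knowing $p_{\min}$ gives no PAC guarantee).** Letting $\theta$ and $\theta'$ tend to $1/2$ shows that $\sup_\theta e_T(\mathcal M_\theta)\ge\kappa_{1/2}/2$ for every learner and every $T$. Yet the graph of this family is fixed, and $p_{\min}$ is bounded below because $I$ is compact.

### 4.4 Beyond Finitary: The Square-Root Barrier

**Theorem 4.9.** *Suppose $\mathcal L$ is not finitary, and fix a learner.*

- *(a) For each $\varepsilon>0$, there is a POMDP on which $e_T\ge T^{-1/2-\varepsilon}$ infinitely often.*
- *(b) There is a POMDP that has an optimal policy, but on which almost surely no $\pi_T$ is optimal.*

*Proof.* **The game.** Choose an integer $n\ge2$ with $1/(2n)<\varepsilon$, and put $\lambda=4^{-n}<1/10$. For $v\in\{\pm1\}^{\omega}$, let $\theta(v)=\sum_{i\ge1}v_i\lambda^i$. Note that $|\theta(v)|\le1/9$.

The blind game $\mathcal G_v$ has actions $\pm1$ and non-absorbing states $X\in\{-1,0,1\}$. Initially $X=0$ with probability $\lambda$, and $X=\pm1$ with probability $(1-\lambda)(1\pm\theta(v))/2$. When action $a$ is played, one of two things happens.

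- With probability $3/4$ the game ends. It is then won with probability $(1+aX)/2$, and lost otherwise.
- With probability $1/4$ the game continues. A nonzero $X$ is unchanged. If $X=0$, it becomes $-a$ with probability $1-\lambda$, and stays 0 otherwise.

This game is stopping. Let $\mathcal M_v$ be the POMDP given by Lemma 4.3(b).

For an action word $\alpha$, put $\delta_i(\alpha)=\theta(v)-\sum_{j<i}\alpha_j\lambda^j$. Given that step $i$ is played, the mean of $X$ before that step is $(1-\lambda)\delta_i(\alpha)$. Therefore
$$\mathrm{val}_v(\alpha)=\frac12+\frac{3(1-\lambda)}2\sum_{i\ge1}4^{-i}\alpha_i\,\delta_i(\alpha).\tag{3}$$

**The optimal word is $v$.** For every $j$, we have $v_j\delta_j(v)\ge\lambda^j-\sum_{l>j}\lambda^l\ge\frac89\lambda^j$. Let $\alpha$ first differ from $v$ at position $i$, and compare the sums in (3) for $v$ and for $\alpha$.

The terms before $i$ agree. The $i$-th term for $v$ is larger by at least $\frac{16}9(\lambda/4)^i$. The later terms for $v$ are positive. For $j>i$ we have $|\delta_j(\alpha)|\le2\lambda^i/(1-\lambda)\le\frac{20}9\lambda^i$, so the later terms for $\alpha$ total at most $\frac{20}{27}(\lambda/4)^i$. Since $\frac{16}9-\frac{20}{27}>1$ and $\frac32(1-\lambda)>1$,
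$$\mathrm{val}_v(v)-\mathrm{val}_v(\alpha)\ge(\lambda/4)^i .$$

Now let $v$ and $v'$ first differ at position $i$. Every action word differs from one of them at or before position $i$. Hence every policy satisfies
$$\mathrm{gap}_{\mathcal M_v}(\pi)+\mathrm{gap}_{\mathcal M_{v'}}(\pi)\ge(\lambda/4)^i.\tag{4}$$
In particular, a policy is optimal for at most one $v$. Part (b) follows from Lemma 4.1, with $\varphi_v$ the indicator of optimality in $\mathcal M_v$.

**The rate.** For $v$ and $v'$ as above, write $\theta=\theta(v)$ and $\theta'=\theta(v')$. Then $|\theta-\theta'|\le\frac{20}9\lambda^i$. The two POMDPs differ only in their initial distributions. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence shows that the divergence between these distributions is at most
$$\frac{(\theta-\theta')^2}{1-\theta'^2}\le5\lambda^{2i}.$$

Put $T_i=\lfloor\lambda^{-2i}/10\rfloor-1$, so that $T_i\ge\lambda^{-2i}/20$. The first $T_i$ interactions use at most $T_i+1$ initial draws. Data processing and Pinsker's inequality give $d_{T_i}\le1/2$. By (4) and Lemma 4.2, at least one of $\mathcal M_v$ and $\mathcal M_{v'}$ satisfies
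$$e_{T_i}\ge\tfrac14(\lambda/4)^i.\tag{5}$$

Consequently, every prefix of length $i-1$ has a one-letter extension *all* of whose infinite continuations satisfy (5). Otherwise each of the two extensions would have a continuation violating (5), and these would form a pair $v,v'$ as above. Choosing the letters one at a time gives a single $v$ that satisfies (5) for every $i$. Finally,
$$(\lambda/4)^i=(\lambda^{-2i})^{-\frac12-\frac1{2n}}\ge(20T_i)^{-\frac12-\frac1{2n}},$$
which proves (a) because $1/(2n)<\varepsilon$. ∎

## 5 Proof of the Classification

*Proof of Theorem 2.2.* Part 2 follows from Theorems 3.3(c) and 4.9(a). Part 3 follows from Theorems 3.3(b) and 4.7. Part 4 is Theorem 4.4.

For part 1, suppose that membership in $\mathcal L$ depends on the first $n$ labels. There are finitely many deterministic $n$-step policies. Run them in rotation, and announce the one with the best empirical success rate. By Hoeffding's inequality, the announced policy is suboptimal with probability at most $Ce^{-cT}$. By the Borel–Cantelli lemma, this learner is also eventually optimal.

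For the lower bound in part 1, choose ultimately periodic words $x\in\mathcal L$ and $x'\notin\mathcal L$. For $b\in\{1,2\}$, let $\mathcal M_b$ have actions $\{1,2\}$ and emit either $x$ or $x'$. It emits $x$ with probability $2/3$ if the first action is $b$, and with probability $1/3$ otherwise. The two gaps of any policy sum to $1/3$. Given the seed, the probabilities of any $T$ responses on the two POMDPs differ by a factor of at most $2^T$. Hence $e_T(\mathcal M_1)+e_T(\mathcal M_2)\ge2^{-T}/3$ for every $T$, and one of the two errors is at least $2^{-T}/6$ infinitely often.

The characterization of asymptotic optimality follows from Theorems 3.3(b) and 4.4. That of eventual optimality follows from the learner above and Theorem 4.9(b). ∎

## 6 Concluding Remarks and Future Work

Under partial observation, the place of a specification in the safety–progress hierarchy determines both whether it can be learned and how fast. Complementary properties behave very differently. Safety has a square-root rate, while reachability has no rate. Co-Büchi objectives are learnable, while Büchi objectives are not.

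Our results concern samples, and they have three limitations. Algorithm 1 is computable but not efficient, and its constants depend on the instance. The upper and lower bounds for safety match only in the exponent. The lower bounds in parts 2–4 range over real transition probabilities, so they do not classify learning on a fixed countable family of POMDPs. It would be useful to settle the lower-order factor for safety, and to find the weakest conditions on the sensors under which Büchi objectives become learnable again.

## Appendix A. Proof of Theorem 3.1

Put $\eta=\sqrt k\,2^{-k/2}$. Let $\mathcal E_k$ be the event that $|\hat f(w)-f(w)|\le\eta$ for all traces $w$ of length at most $d$. There are $k^{o(1)}$ such traces. By Hoeffding's inequality, each estimate fails with probability at most $2e^{-2k}$. Hence $\Pr[\mathcal E_k]\ge1-2^{-k}$ for large $k$.

### A.1 The basis stabilizes

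Let $r$ be the rank of the infinite matrix $(f(uv))_{u,v\in\Gamma^*}$. Conditioning on the state reached after $u$ factors this matrix through $\mathbb R^S$, so $1\le r\le|S|$. Call the first basis of size $r$ with $\det F\ne0$ the *canonical* basis.

**Lemma A.1.** *For large $k$, on $\mathcal E_k$, the algorithm selects the canonical basis.*

*Proof.* Consider any basis whose size and trace lengths are at most $m$. All entries of $F$ and $\hat F$ lie in $[0,1]$. For large $k$, the Leibniz formula gives
$$|\det\hat F-\det F|\le m\cdot m!\,\eta<2^{-k/4}.$$
So no basis with $\det F=0$ passes. This excludes all bases of size greater than $r$, and all bases of size $r$ that precede the canonical one. The canonical basis is fixed and has nonzero determinant, so it passes for large $k$. ∎

### A.2 Prediction under all policies

We now use the canonical basis. Define
$$x_w=(f(wv_j))_j,\qquad B_\gamma=F^{-1}F_\gamma,\qquad \beta=F^{-1}(f(u_i))_i .$$
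The rows indexed by $u_1,\dots,u_r$ span the row space of the infinite matrix. Restricting to the columns $v_1,\dots,v_r$ shows that row $w$ has coefficient vector $x_wF^{-1}$. Thus $f(wv)=x_wF^{-1}(f(u_iv))_i$ for all $v$. Taking $v=\gamma v_j$ and $v=\Lambda$ gives
$$x_{w\gamma}=x_wB_\gamma,\qquad f(w)=x_w\beta .$$

**Lemma A.2.** *For large $k$, on $\mathcal E_k$, every deterministic policy $\pi$ satisfies*
$$\sum_{w\in \mathrm{Tr}_{3H}(\pi)}|g(w)-f(w)|\le CH\eta .$$

*Proof.* Write $\|\cdot\|$ for the $\ell_1$ norm on row vectors, and $B_w=B_{w_1}\cdots B_{w_t}$. We first show that there is a constant $K$ such that, for all $y$, $t$ and $\pi$,
$$\sum_{w\in \mathrm{Tr}_t(\pi)}\|yB_w\|\le K\|y\|.\tag{6}$$
The rows of $F$ are the vectors $x_{u_i}$, so $y=\sum_ic_ix_{u_i}$ with $c=yF^{-1}$. Moreover,
$$\|x_{u_i}B_w\|=\|x_{u_iw}\|\le rf(u_iw),\qquad \sum_{w\in \mathrm{Tr}_t(\pi)}f(u_iw)=f(u_i)\le1 .$$
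The left side of (6) is therefore at most $r\|yF^{-1}\|$, which proves (6). The same reasoning gives $\sum_{w\in \mathrm{Tr}_t(\pi)}\|x_w\|\le r$.

By Lemma A.1, the algorithm uses the canonical basis. Matrix inversion is Lipschitz near the fixed matrix $F$. Hence, with $\eta'=C\eta$ and for large $k$,
$$\|\hat x-x_\Lambda\|\le\eta',\qquad\|y(\hat B_\gamma-B_\gamma)\|\le\eta'\|y\|,\qquad\|\hat\beta-\beta\|_\infty\le\eta' .$$
Put $\hat x_w=\hat x\hat B_{w_1}\cdots\hat B_{w_t}$ and $E_t=\max_\pi\sum_{w\in \mathrm{Tr}_t(\pi)}\|\hat x_w-x_w\|$. Telescoping gives
$$\hat x_w-x_w=(\hat x-x_\Lambda)B_w+\sum_{j=1}^t\hat x_{w_{<j}}(\hat B_{w_j}-B_{w_j})B_{w_{>j}} .$$
Sum the norms over $w\in \mathrm{Tr}_t(\pi)$. For fixed $w_{\le j}$, the suffix $w_{>j}$ ranges over the traces of a residual policy, so (6) applies. For fixed $w_{<j}$, there are $|Z|$ choices of $w_j$. Therefore
$$E_t\le K\eta'+K\eta'|Z|\sum_{j=1}^t(r+E_{j-1}).$$

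Let $\zeta=K\eta'\big(1+3H|Z|(r+1)\big)$. For large $k$ we have $\zeta\le1$, and induction gives $E_t\le\zeta$ for all $t\le3H$. Finally,
$$g(w)-f(w)=\hat x_w(\hat\beta-\beta)+(\hat x_w-x_w)\beta .$$
The sum in the lemma is thus at most $(r+1)\eta'+\zeta\|\beta\|_\infty=O(H\eta)$. ∎

### A.3 The window test

**Lemma A.3.** *For large $k$ and every $\pi\in\Pi_k$,*
$$\Big|J(\pi)-\sum_{w\in \mathrm{Tr}_{3H}(\pi)}\chi(w)f(w)\Big|\le2^{-k}.$$

*Proof.* Condition on the first $H$ steps. From then on, the triple of POMDP state, controller state and automaton state is a Markov chain. It has at most $N=|S||Q|m$ states, and its positive transition probabilities are at least $p_{\min}$. Put
$$\nu=(1-p_{\min}^N)^{\lfloor H/N\rfloor}.$$
The chain fails to enter a bottom strongly connected component by time $2H$ with probability at most $\nu$. Once it is inside, it misses a given state of that component at times $2H+1,\dots,3H$ with probability at most $\nu$.

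So with probability at least $1-(N+1)\nu$, the states seen in the window are exactly those seen infinitely often. In that case $\chi$ indicates acceptance. Since $N=O(\sqrt{\ln k})$ and $H=k^2$, we have $(N+1)\nu\le\exp(-k^{2-o(1)})\le2^{-k}$ for large $k$. ∎

*Proof of Theorem 3.1.* For large $k$, on $\mathcal E_k$, Lemmas A.2 and A.3 give
$$|\hat J(\pi)-J(\pi)|\le CH\eta+2^{-k}=O(k^{5/2}2^{-k/2})$$
for all $\pi\in\Pi_k$. A maximizer of $\hat J$ loses at most twice this amount. ∎

## Appendix B. Proof of Lemma 4.6

### B.1 A cost function with a dense set of jumps

For a finite binary word $u$ with letters $u[1],u[2],\dots$, define
$$x(u)=\sum_iu[i]\,2^{-i},\qquad y(u)=\sum_iu[i]\,3^{-i},\qquad c(u)=\sum_iu[i]\,40^{-i}.$$
Every $w\in\{0,1,\#\}^*$ can be written uniquely as $u_1\#\cdots\#u_K$, with $K\ge1$ and each $u_j$ binary. Put
$$\Phi_\theta(w)=c(u_1)+\prod_{j<K}\Big(1+\big(y(u_j)-y(u_{j+1})\big)^2\Big)+\prod_{j\le K}\big(1+\theta-x(u_j)\big).$$
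The three terms are the price, the consistency penalty and the comparison with $\theta$. Let $\Phi^*_\theta=\inf_w\Phi_\theta(w)$ and $\Delta_\theta(w)=\Phi_\theta(w)-\Phi_\theta^*$.

**Lemma B.1.** *For $\theta\in I$, we have $\Phi^*_\theta\le40/39$. Let $q=x(v1)$, where $v1$ has length $i$. If $\theta<q<\theta'$ in $I$, then $\Delta_\theta(w)+\Delta_{\theta'}(w)\ge40^{-i}/2$ for every $w$.*

*Proof.* If $x(u)>\theta$, then taking all $u_j=u$ and letting $K\to\infty$ gives
$$\Phi_\theta^*\le1+c(u).\tag{7}$$
Such a word $u$ exists, and always $c(u)\le1/39$. This proves the first claim.

Pad binary words with infinitely many zeros. If $u$ and $u'$ first differ at position $l$, then
$$\big(y(u)-y(u')\big)^2\ge\tfrac14\,9^{-l}\ge\tfrac{40}{39}\,40^{-l}\ge|c(u)-c(u')|.$$
The middle term of $\Phi_\theta$ is therefore at least $1+\sum_{j<K}|c(u_j)-c(u_{j+1})|$. By the triangle inequality,
$$\Phi_\theta(w)\ge1+\max_jc(u_j)+\prod_j\big(1+\theta-x(u_j)\big).\tag{8}$$

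Suppose first that $x(u_j)<q$ for all $j$. Then (8) gives $\Phi_{\theta'}(w)\ge2$, so $\Delta_{\theta'}(w)\ge38/39$.

Suppose instead that $x(u_j)\ge q$ for some $j$. Both $x$ and $c$ are strictly increasing in the lexicographic order of padded words, so $c(u_j)\ge c(v1)$. By (8), $\Phi_\theta(w)\ge1+c(v1)$. For large $l$, the word $u=v01^l$ satisfies
$$x(u)>\theta,\qquad c(u)\le c(v1)-\tfrac{38}{39}\,40^{-i}.$$
By (7), $\Delta_\theta(w)\ge\frac{38}{39}40^{-i}$. ∎

### B.2 The cost is computed by nonnegative matrices

Call a function on words a *positive series* if it has the form $w\mapsto a\,W_{w_1}\cdots W_{w_{|w|}}\,b$. Here $a$ is a row vector, $b$ is a column vector, there is one square matrix $W_\gamma$ for each letter $\gamma$, and all entries are polynomials in $\theta$ with nonnegative coefficients.

We use the standard closure properties of recognizable series over a commutative semiring (Berstel and Reutenauer, 2011). Positive series include the indicators of regular languages. They are closed under:

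- sums, and multiplication by elements of the semiring;
- pointwise products;
- the concatenation product $(g\cdot h)(w)=\sum_{w=uv}g(u)h(v)$;
- the star $g^*=\sum_{n\ge0}g^{\cdot n}$, provided that $g(\Lambda)=0$.

**Lemma B.2.** *$\Phi_\theta$ is a positive series.*

*Proof.* For $\rho>0$, the functions $\rho^{|u|}$, $\sum_iu[i]\rho^i$ and $\sum_{i\le|u|}(1-u[i])\rho^i$ of a binary word $u$ are positive series. Hence so are $c$, $y$, and
$$1-x(u)=2^{-|u|}+\sum_{i\le|u|}(1-u[i])2^{-i},\qquad1-2y(u)=3^{-|u|}+2\sum_{i\le|u|}(1-u[i])3^{-i}.$$
So is $1-y=(1-2y)+y$.

In what follows, a series is zero on words that are not of the indicated form. Define $h(u\#u'\#)=1+(y-y')^2$, where $y=y(u)$ and $y'=y(u')$. The identity
$$1+(y-y')^2=y^2+y'^2+(1-2y)+2y(1-y')$$
expresses $h$ as a sum of concatenation products of positive series.

Let $e$ be the indicator of $\{0,1\}^*\#$, and let $\mathbf 1$ be the indicator of $\{\Lambda\}$. On the word $w\#=u_1\#\cdots u_K\#$, the three terms of $\Phi_\theta(w)$ are computed as follows.

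- The first term is $(u\#\mapsto c(u))\cdot e^*$.
- The second term is the pointwise product of $h^*\cdot(\mathbf 1+e)$ and $e\cdot h^*\cdot(\mathbf 1+e)$. These supply the factors with odd $j$ and even $j$, respectively.
- The third term is the star of $u\#\mapsto\theta+(1-x(u))$.

Add these three series, and absorb the matrix of the final letter $\#$ into $b$. ∎

### B.3 From costs to winning probabilities

Take a representation $(a,(W_\gamma),b)$ of $\Phi_\theta$, of dimension $n$. Choose $\lambda>0$ so small that, for all $\theta\in I$, the following numbers are at most $1/2$: the number $\lambda(1+\sum_ja_j)$, every row sum of every $\lambda W_\gamma$, and every $\lambda b_j$.

The game $\mathcal G_\theta$ has the non-absorbing states $1,\dots,n$, *clock* and *idle*. Its actions are $0$, $1$, $\#$ and *end*.

- The initial distribution $\mu$ gives mass $\lambda a_j$ to $j$, mass $\lambda$ to *clock*, and the rest to *idle*.
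- A letter $\gamma\in\{0,1,\#\}$ moves $j$ to $j'$ with probability $\lambda W_\gamma(j,j')$, and keeps *clock* in place with probability $\lambda$. In all other cases it leads to *idle*.
- The action *end* moves $j$ to *lose* with probability $\lambda b_j$, and moves *clock* to *win* with probability $\lambda$. In all other cases it redraws the state from $\mu$.

Every probability is a polynomial in $\theta$ that is either identically zero or positive throughout $I$. So the games have a common transition graph.

A *round* consists of a word $w\in\{0,1,\#\}^*$ followed by *end*. Started from $\mu$, it wins with probability $\lambda^{|w|+2}$, loses with probability $\lambda^{|w|+2}\Phi_\theta(w)$, and otherwise restarts from $\mu$. In particular, its winning probability does not depend on $\theta$.

*Proof of Lemma 4.6.* Let an action word $\alpha$ have the completed rounds $w_1,w_2,\dots$, which may be finite or infinite in number. Put $p_k=\lambda^{|w_k|+2}$ and $\Delta_k=\Delta_\theta(w_k)$. In $\mathcal G_\theta$, let $s_k$ be the probability of not being absorbed in the first $k-1$ rounds, and let $s_\infty$ be the probability of never being absorbed. Then
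$$\mathrm{val}_\theta(\alpha)=\sum_ks_kp_k,\qquad1=s_\infty+\sum_ks_kp_k\,(1+\Phi^*_\theta+\Delta_k).$$
Thus $\mathrm{val}_\theta(\alpha)\le1/(1+\Phi_\theta^*)$. Repeating a single round $w$ forever has value $1/(1+\Phi_\theta(w))$, so this bound is the supremum. Since $1+\Phi_\theta^*\le3$,
$$\mathrm{gap}_\theta(\alpha)=\frac{s_\infty+\sum_ks_kp_k\Delta_k}{1+\Phi_\theta^*}\ \ge\ \frac13\Big(s_\infty+\sum_ks_kp_k\Delta_k\Big).\tag{9}$$

Let $\theta<q<\theta'$, and use primes for the quantities in $\mathcal G_{\theta'}$. By Lemma B.1, there is $\kappa\in(0,1)$, depending only on $q$, such that $\Delta_k+\Delta'_k\ge\kappa$ for all $k$.

If $s_\infty\ge1/2$ or $s'_\infty\ge1/2$, then (9) shows that the two gaps sum to at least $1/6$. Otherwise, let $N$ be the first index with $\min(s_{N+1},s'_{N+1})<1/2$. Then $s_k,s_k'\ge1/2$ for $k\le N$. One of the two games is absorbed within $N$ rounds with probability greater than $1/2$, so
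$$\frac12<\sum_{k\le N}p_k\,(3+\Delta_k+\Delta_k')\le\frac4\kappa\sum_{k\le N}p_k\,(\Delta_k+\Delta'_k).$$
By (9),
$$\mathrm{gap}_\theta(\alpha)+\mathrm{gap}_{\theta'}(\alpha)\ge\frac16\sum_{k\le N}p_k\,(\Delta_k+\Delta_k')\ge\frac\kappa{48}.$$
The lemma holds with $\kappa_q=\kappa/48$. ∎
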